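\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prp}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}[theorem]{Remark}

\begin{document}
\title{Size-Independent Aggregation of Networked Best-Response Dynamics under Bounded Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregation by backward equivalence reduces a networked evolutionary game when the network has an exact regularity. This paper determines the games for which no regularity is needed. We consider synchronous myopic best response on undirected networks with integer weights and bounded weighted degree. Players may have private payoffs, and external control players act through edges of total weight $W$. Call a $k$-strategy game tame if, for some order of the strategies, the mixed second differences of its payoff matrix have one sign and form a symmetric or rank-one matrix. For a tame game, an explicit open-loop control takes every profile on every such network to one from which the controlled dynamics are exactly equivalent to a system with $O(W)$ super players, whatever the network size. All two-strategy games are tame, and for them $2W+4$ super players suffice without any degree bound. For every other game, there are networks with $n$ players and one control player that have a closed class of $2^{\Omega(n)}$ mutually reachable profiles. For rational payoffs and bounded $W$, controllability from a recurrent profile is decidable in polynomial time for tame games and is PSPACE-complete for all others. The lower bounds use private payoffs in general, but not for pure coordination games.
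\end{abstract}

\section{Introduction}
Since the work of Nowak and May on spatial games \cite{NM}, evolutionary games on networks have served as models of collective behavior in biological, social and engineering systems. When interactions differ in strength, the model is a weighted networked evolutionary game (WNEG). The semi-tensor product (STP) turns a controlled WNEG into a linear system and yields exact criteria for its control problems \cite{Cheng}. With $n$ players and $k$ strategies, however, the linear system has dimension $k^n$.

Exact reductions of logical networks have been obtained from state-space quotients \cite{LZC} and from backward equivalence \cite{BBE}. Wang and Wu \cite{WW} brought backward equivalence to WNEGs under myopic best response. They showed that a partition of the players stays synchronized for every game if and only if any two players in a class give the same share of their edge weight to each class. Once the classes are synchronized, each acts as one super player, and control problems are solved on the smaller system. The condition consists of exact equalities between weights, so a change in one edge can destroy it. This leaves open whether the curse of dimensionality can be lifted on a network with no such structure.

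Without control, much is known. Symmetric threshold and plurality dynamics have period at most two \cite{GO,PS,GFP,ADO}. For monotone games with external influence, targeting \cite{CDF} and robust consensus \cite{ACFV} have been studied. On the other hand, control of general Boolean networks is NP-hard \cite{Ak}. Threshold dynamics become PSPACE-complete when the edges are directed \cite{CLPT} or when an update schedule is imposed on the whole network \cite{GMST,RT}. These results do not tell how many degrees of freedom a few control players can sustain in a synchronous undirected network.

Wang and Wu ask which networks can be aggregated for every game. This paper asks which games can be aggregated on every network. We work with integer weights, bounded weighted degree and private payoffs, and we allow a preparatory control. There are three contributions.
\begin{enumerate}
\item[$\mathrm{(i)}$] For an explicit class of games, called tame, every network can be steered to a profile from which it aggregates exactly into $O(W)$ super players. Here $W$ is the total weight of the control edges. The class contains all two-strategy games.
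\item[$\mathrm{(ii)}$] Tameness is also necessary. For any other game, a network with one control player can have exponentially many recurrent profiles in a single class. This holds for three-strategy pure coordination without private payoffs, although its uncontrolled dynamics have period at most two.
\item[$\mathrm{(iii)}$] For rational payoffs and bounded $W$, the same condition separates polynomial time from PSPACE-completeness for controllability from recurrent profiles. Recurrence cannot be dropped: from arbitrary profiles, two control players make the problem PSPACE-complete for every rational game with a nontrivial interaction.
\end{enumerate}
Section 2 fixes notation and defines tame games. Section 3 formulates the problem. Section 4 gives the classification, and Section 5 applies it to control. Section 6 concludes. The constructions for the lower bounds are in the Appendix.

\section{Preliminaries}
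The following notation is used throughout.
\begin{itemize}
\item $[a:b]$ is the set of integers from $a$ to $b$, and $\mathcal D_k=[1:k]$ with $k\ge2$.
\item $\mathbf 1$ is the all-one vector. Vectors are ordered componentwise.
\item $\mathcal L_{p\times q}$ is the set of $p\times q$ matrices whose columns are standard basis vectors.
\item $C=(c_{pq})$ is a real $k\times k$ payoff matrix. The entry $c_{pq}=c(p,q)$ is the payoff of $p$ against $q$.
\item A \emph{pair} is an ordered pair $e=(p,p')$ of distinct strategies, and $\bar e=(p',p)$.
\end{itemize}
The interaction in a game is described by
$$J\big((p,p'),(q,q')\big)=c_{p'q'}-c_{p'q}-c_{pq'}+c_{pq}.$$
The function $J$ is additive in each argument: for example, $J((p,p'),g)+J((p',p''),g)=J((p,p''),g)$. Let $\nabla C$ be the $(k-1)\times(k-1)$ matrix with entries $J((p,p+1),(q,q+1))$. By additivity, $J$ and $\nabla C$ have the same rank, and one is symmetric if and only if the other is. Symmetry means that the two-player game is an exact potential game.

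\begin{definition}
The game $C$ is \emph{tame} if the strategies can be numbered so that
\begin{enumerate}
\item[$\mathrm{i)}$] all entries of $\varepsilon\nabla C$ are nonnegative for some $\varepsilon\in\{1,-1\}$;
\item[$\mathrm{ii)}$] $\nabla C$ is symmetric or has rank one.
\end{enumerate}
\end{definition}

Every two-strategy game is tame, because $\nabla C$ is a number. The minimum-effort games $c_{pq}=\min(p,q)-ap$ and the games $c_{pq}=\pm(p-q)^2$ are tame. Rock--paper--scissors violates ii). The pure coordination game $C=I_k$ violates i) when $k\geq3$.

\begin{definition}
The game $C$ is \emph{anchored} if every strategy is used in some strict pure Nash equilibrium of the two-player game, and there is exactly one completely mixed symmetric equilibrium.
\end{definition}

Diagonal games with positive diagonal are anchored. So are the strict two-strategy coordination and anti-coordination games.

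\section{Problem formulation}
\begin{definition}
A \emph{controlled WNEG} with game $C$ consists of
\begin{enumerate}
\item[$\mathrm{(i)}$] players $1,\dots,n$, with integer weights $a_{ij}=a_{ji}\ge0$ and private payoffs $h_i:\mathcal D_k\to\mathbb R$;
\item[$\mathrm{(ii)}$] control players $1,\dots,m$, where control player $l$ is joined to player $i$ with integer weight $b_{il}\ge0$ and has at least one edge;
\item[$\mathrm{(iii)}$] the update $x(t+1)=F(x(t),u(t))$. Here $u(t)\in\mathcal D_k^m$ is free, and $F_i(x,u)$ is the smallest $p$ that maximizes
\begin{equation}\label{pay}
h_i(p)+\sum_j a_{ij}c(p,x_j)+\sum_l b_{il}c(p,u_l).
\end{equation}
\end{enumerate}
The \emph{control weight} is $W=\sum_{i,l}b_{il}\geq1$. The \emph{degree} of player $i$ is $d_i=\sum_ja_{ij}+\sum_lb_{il}$, and $\Delta$ denotes an upper bound on the degrees.
\end{definition}

Dividing \eqref{pay} by $d_i$ does not change the maximizers. Hence the case $h_i=0$ contains the model of \cite{WW} with integer weights.

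Let $\mathcal R(x)$ be the set of profiles reachable from $x$ in zero or more steps. The profile $x$ is \emph{recurrent} if $x\in\mathcal R(y)$ for every $y\in\mathcal R(x)$. In that case $\mathcal R(y)=\mathcal R(x)$ for all $y\in\mathcal R(x)$.

\begin{definition}
A partition of the players is a \emph{backward equivalence at $x$} if $y_i=y_j$ for all $y\in\mathcal R(x)$ and all $i,j$ in the same class. The least number of classes in such a partition is denoted by $M(x)$.
\end{definition}

Given such a partition with $M$ classes, a reachable profile is determined by the strategies of the classes. In STP notation, the dynamics from $x$ are therefore equivalent, under all controls, to
\begin{equation}\label{red}
y(t+1)=\bar L\ltimes u(t)\ltimes y(t),\qquad \bar L\in\mathcal L_{k^M\times k^{M+m}}.
\end{equation}
In particular, $|\mathcal R(x)|\le k^{M(x)}$. As in the consensus protocol of \cite{WW}, a first stage of control is allowed before \eqref{red} is used.

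\begin{definition}
The game $C$ is \emph{universally aggregable} if for all $W$ and $\Delta$ there is a number $M^*$ with the following property. In every controlled WNEG with game $C$, control weight at most $W$ and degrees at most $\Delta$, every profile can be steered to a profile $z$ with $M(z)\le M^*$.
\end{definition}

\textbf{Question:} Which games are universally aggregable?

We use two normalizations. First, subtracting $\eta p$ from $h_i(p)$, with $\eta>0$ small, leaves $F$ unchanged and makes all best responses unique. So we assume uniqueness and may renumber the strategies. Second, multiplying $C$ by a positive number and adding terms $r_p+s_q$ to $c_{pq}$ can be compensated by changing the $h_i$. So we may assume $c_{pq}=J((1,p),(1,q))$ when convenient.

\section{Dimension reduction of the WNEG on arbitrary networks}
The answer to the question is as follows.

\begin{theorem}\label{main}
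A game is universally aggregable if and only if it is tame. For an anchored game, the equivalence also holds when only WNEGs without private payoffs are considered.
\end{theorem}

The two directions are Theorems \ref{tame} and \ref{wild} below.

\subsection{Tame games}
A player $i$ is \emph{frozen} at $x$ if, over all trajectories that start at $x$, the strategy $x_i(t)$ depends only on the parity of $t$. Otherwise the player is \emph{active}.

\begin{theorem}\label{tame}
Let $C$ be tame. There are constants $\gamma,\gamma'$, depending only on $C$ and $\Delta$, such that every controlled WNEG with game $C$ and degrees at most $\Delta$ satisfies the following.
\begin{enumerate}
\item[$\mathrm{i)}$] One open-loop control sequence, of length at most $\gamma'(n+\sum_id_i)$, steers every profile to a recurrent profile.
\item[$\mathrm{ii)}$] At every recurrent profile $x$, at most $\gamma W$ players are active. Hence
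$$M(x)\le\gamma W+k^2,\qquad|\mathcal R(x)|\le2k^{\gamma W}.$$
\end{enumerate}
The constants do not depend on $\Delta$ if $C$ has integer entries and, in addition, $\nabla C$ is symmetric or no two columns of $C$ differ by a multiple of $\mathbf 1$. For every two-strategy game, one may take $\gamma=2$ and an absolute constant $\gamma'$.
\end{theorem}

The proof combines the energy function of symmetric networks \cite{GFP} with the no-passing and return-point arguments from the theory of hysteresis \cite{Mid,Set}. Monotonicity shows that every active player must move during one particular control cycle. An energy balance shows that only $O(W)$ players can move during that cycle.

\begin{proof}
Number the strategies as in the definition of tameness, and take $c_{pq}=J((1,p),(1,q))$. Then $\varepsilon J(e,g)\ge0$ for all increasing pairs $e,g$. So the advantage of a higher strategy over a lower one, multiplied by $\varepsilon$, is nondecreasing in $(x,u)$. Since best responses are unique, $F$ is nondecreasing in $(x,u)$ if $\varepsilon=1$, and nonincreasing if $\varepsilon=-1$. In Steps 1--3 we assume that $\nabla C$, and hence $C$, is symmetric.

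\emph{Step 1: energy balance.} Along a trajectory, put
\begin{align*}
G_i(t)={}&\sum_ja_{ij}\big[c(x_i(t+1),x_j(t))-c(x_i(t-1),x_j(t))\big]\\
&+\sum_lb_{il}\big[c(x_i(t+1),u_l(t))-c(x_i(t-1),u_l(t))\big].
\end{align*}
Let $E(t)=\sum_{i,j}a_{ij}c(x_i(t+1),x_j(t))$ and $B(x,u)=\sum_{i,l}b_{il}c(x_i,u_l)$. The symmetry of the weights and of $C$ gives
\begin{equation}\label{bal}
\sum_iG_i(t)=E(t)-E(t-1)+B(x(t+1),u(t))-B(x(t-1),u(t)).
\end{equation}
Say that $i$ \emph{switches} at $t$ if $x_i(t+1)\ne x_i(t-1)$. Without a switch, $G_i(t)=0$. With a switch, the best response property gives
$$G_i(t)>h_i(x_i(t-1))-h_i(x_i(t+1)).$$

Fix $i$ and a parity of $t$. The switches in a time interval form a walk on $\mathcal D_k$. This walk splits into simple cycles and one simple path, and the path is empty if the walk is closed. On each cycle the private payoffs cancel, so the sum of the $G_i(t)$ is positive. The sum has at most $k$ terms, each from a finite set determined by $C$ and $\Delta$. It is therefore at least some $\delta=\delta(C,\Delta)>0$. If $C$ has integer entries, we may take $\delta=1$.

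Now let the control have period two, and put $\omega=\max c_{pq}-\min c_{pq}$. Over any time interval the right side of \eqref{bal} telescopes, and its sum is at most $2\omega\sum_id_i$. The simple paths contribute at least $-2k\omega\sum_id_i$ to the left side. Hence the total number of switches is at most
$$2kn+\frac{2k(k+1)\omega}{\delta}\sum_id_i.$$
After a time at which nobody switches, the trajectory has period two. So every trajectory under such a control has period two after $O(n+\sum_id_i)$ steps.

\emph{Step 2: a recurrent profile.} The two-step map $\Phi(x;u,u')=F(F(x,u),u')$ is nondecreasing in $x$. It lies between the maps $\Phi^-$ and $\Phi^+$ obtained from the following values of $(u,u')$:
$$\begin{array}{c|cc}
&\Phi^-&\Phi^+\\\hline
\varepsilon=1&(\mathbf 1,\mathbf 1)&(k\mathbf 1,k\mathbf 1)\\
\varepsilon=-1&(\mathbf 1,k\mathbf 1)&(k\mathbf 1,\mathbf 1)
\end{array}$$
By Step 1 there is $T=O(n+\sum_id_i)$ such that $(\Phi^\pm)^{T-1}(x)$ is a fixed point of $\Phi^\pm$ for every $x$. Put $U=(\Phi^+)^T$ and $V=(\Phi^-)^T$. These maps are nondecreasing and idempotent, and $V\le U$.

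Given $x$, let $y=U(x)$, $z^-=V(y)$ and $z^+=U(z^-)$. Then $z^-\le U(y)=y$, and so $z^+\le U(y)=y$. Also $z^-=V(z^-)\le U(z^-)=z^+$. It follows that
$$z^-=V(z^-)\le V(z^+)\le V(y)=z^-.$$
Thus $V$ maps the whole order interval $[z^-,z^+]$ to $z^-$. Since $\Phi^\pm$ fixes $z^\pm$, this interval is invariant under every $\Phi(\cdot\,;u,u')$. Every trajectory from $z^-$ therefore lies in the interval at all even times, and can be steered back to $z^-$. So $z^-=V(U(x))$ is recurrent, which proves i).

\emph{Step 3: counting active players.} Consider the closed trajectory of length $4T$ that goes from $z^-$ to $z^+$ by $U$ and returns by $V$. It visits $z^-$ and $z^+$ at even times. It visits $F(z^-,\mathbf 1)$ and $F(z^+,k\mathbf 1)$ at odd times. Any trajectory from $z^-$ lies between the first two profiles at even times, and between the last two at odd times. Hence a player who never switches on the closed trajectory is frozen at $z^-$.

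Sum \eqref{bal} over the closed trajectory, with times taken modulo $4T$. The terms in $E$ cancel. For a fixed parity of $t$, the control equals $k\mathbf 1$ on one half of the trajectory and $\mathbf 1$ on the other. So the terms in $B$ of that parity telescope to
$$B(x',k\mathbf 1)-B(x'',k\mathbf 1)+B(x'',\mathbf 1)-B(x',\mathbf 1)=\sum_{i,l}b_{il}J\big((x_i'',x_i'),(1,k)\big)$$
for two profiles $x',x''$. This is at most $\Gamma W$, where $\Gamma=|J((1,k),(1,k))|$. Thus $\sum_t\sum_iG_i(t)\le2\Gamma W$.

All the walks of Step 1 are now closed. So each player who switches contributes at least $\delta$ to this sum, and the others contribute $0$. At most $2\Gamma W/\delta$ players are therefore active at $z^-$.

If $x$ is recurrent, then $x\in\mathcal R(z^-)$, and every player frozen at $z^-$ is frozen at $x$. Make each active player a class, and group the frozen players by their strategies at even and at odd times. This gives ii) with $\gamma=2\Gamma/\delta$. If $k=2$, we may scale so that $\nabla C\in\{0,1,-1\}$. Then $\delta=1$ and $\Gamma\le1$.

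\emph{Step 4: rank one.} Here $c_{pq}=\varepsilon\alpha_p\beta_q$, where $\alpha_p=c_{pk}/c_{kk}$ and $\beta_q=\varepsilon c_{kq}$ are nondecreasing. We pass to a symmetric game, in the spirit of \cite{DHZ}. Call $\beta_{x_i}$ the \emph{signal} of player $i$. The best response of $i$ is a nondecreasing function of
$$s_i=\varepsilon\Big(\sum_ja_{ij}\beta_{x_j}+\sum_lb_{il}\beta_{u_l}\Big).$$
So the next signal of $i$ is $\phi_i(s_i)$, where $\phi_i$ is nondecreasing on a finite set.

Let $v_1<\dots<v_r$ be the values of $\phi_i$, and let $\theta_1<\dots<\theta_{r-1}$ strictly separate its level sets. Choose $h_i'$ with $h_i'(v_{j+1})-h_i'(v_j)=-\theta_j(v_{j+1}-v_j)$, and make it very negative on the other signals. Then $\phi_i(s)$ is the unique maximizer of $h_i'(v)+vs$. The signals therefore follow a controlled WNEG on the same network, with the symmetric tame game $(v,v')\mapsto\varepsilon vv'$. This game has integer entries if $C$ has.

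Under a control of period two, the strategies reach period two at most one step after the signals. Step 2 used only this property and monotonicity, so i) holds. If $x$ is recurrent, so is its signal profile, and only $O(W)$ players have active signals. A player with no control edge and no such neighbor is frozen. Indeed, its strategy at times $t\ge1$ depends only on the parity of $t$, and $x$ can be revisited at a positive even time. This proves ii), with one more factor $\Delta$ in $\gamma$. If no two columns of $C$ differ by a multiple of $\mathbf 1$, then $\beta$ is injective and that factor is not needed.
\end{proof}

\begin{rem}\label{path}
The linear dependence on $W$ is optimal. Take $C=I_2$ and $h_i=0$ on a path of $W$ players. Give the control edge at one end weight $W$, and the following edges weights $W-1,\dots,1$. Each player copies its predecessor, so all $2^W$ profiles are mutually reachable. Dividing all weights by $W$ shows that integrality, or a similar assumption, is needed.
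\end{rem}

\subsection{All other games}
\begin{theorem}\label{wild}
Let $C$ be a game that is not tame. There are constants $\Delta$ and $\eta>0$ such that the following hold for controlled WNEGs with game $C$, degrees at most $\Delta$, and one control player joined to one player.
\begin{enumerate}
\item[$\mathrm{i)}$] For infinitely many $n$, one such WNEG with $n$ players has a recurrent profile $x$ with $|\mathcal R(x)|\ge2^{\eta n}$.
\item[$\mathrm{ii)}$] If $C$ is rational, deciding whether $x'\in\mathcal R(x)$ is PSPACE-complete, even when $x$ is promised to be recurrent.
\end{enumerate}
If $C$ is anchored, both statements hold without private payoffs.
\end{theorem}

In i) we have $W\le\Delta$, and every $z\in\mathcal R(x)$ has $M(z)\ge\eta n/\log_2k$. Together with Theorem \ref{tame}, this proves Theorem \ref{main}. The obstruction is not specific to backward equivalence, since any encoding of the profiles in $\mathcal R(x)$ needs at least $\eta n$ bits.

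The Appendix contains the proof, whose plan is as follows. A game that is not tame has one of three defects. Two of them are failures of reciprocity, and either one lets an undirected network simulate a directed one. The third occurs in potential games that violate the sign condition.

The third case is the main difficulty. The balance \eqref{bal} still holds there, so all sustained motion is paid for by the control. A player can drive its neighbor through a heavier edge, but such weights must decrease along a chain. We avoid this decay with an amplifier. About $2\mu$ address players select, one at a time, $2^\mu$ weak memory players. Only one address is selected at any time, so the load on an address player is $O(\mu)$. The memory players together can move a load of order $2^\mu$. For a large constant $\mu$, one stage can therefore drive an identical stage, and a chain of stages can power a computation of any size.

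\section{Efficacy and limits of aggregation in controlled WNEG}
\subsection{Control from recurrent profiles}
We consider the four problems studied in \cite{WW}. Strategy consensus and strategy optimization ask for a control that eventually keeps the profile in a set $\Omega$. We call this \emph{stabilization to $\Omega$}, and the control may depend on the initial profile. Controllability from $x$ to $x'$ means $x'\in\mathcal R(x)$. Mayer-type optimal control minimizes a cost of the final profile, at a fixed or free final time. We assume that the data are rational, and that the cost and membership in $\Omega$ can be computed in polynomial time.

\begin{theorem}\label{alg}
Fix a rational tame game and a degree bound $\Delta$. For $k=2$, the degrees may instead be polynomial in $n$. The following can be done in time $k^{O(W)}$ times a polynomial in the input size:
\begin{enumerate}
\item[$\mathrm{i)}$] deciding whether a given profile is recurrent;
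\item[$\mathrm{ii)}$] solving stabilization, controllability and Mayer-type optimal control from a recurrent profile;
\item[$\mathrm{iii)}$] deciding whether every profile can be steered to every other. This requires $n\le\gamma W+1$.
\end{enumerate}
Moreover, stabilizability from all initial profiles is in coNP when $W=O(\log n)$.
\end{theorem}

\begin{proof}
Given $x$, compute the recurrent profile $z^-$ of Theorem \ref{tame} by simulation. The set $\mathcal R(z^-)$ has at most $2k^{\gamma W}$ elements, and there are at most $k^W$ control values. A graph search therefore lists $\mathcal R(z^-)$ and its transitions within the stated time. The profile $x$ is recurrent exactly when it is on this list.

The problems in ii) are then questions about the listed graph. Stabilization is possible exactly when the graph has a cycle inside $\Omega$. A fixed final time is handled by repeated Boolean squaring of the adjacency matrix. For iii), check whether the list contains all $k^n$ profiles, which forces $k^n\le2k^{\gamma W}$.

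If stabilization fails from some profile, it fails from every recurrent profile reachable from it. By i) and ii), such a recurrent profile is a certificate that can be checked in polynomial time when $W=O(\log n)$.
\end{proof}

As an example, take the game used in \cite{WW}, with $c_{11}=0.8$, $c_{12}=0.5$, $c_{21}=0.6$ and $c_{22}=1$. Let it be played on any unweighted network with $10^6$ players, and attach five control players by one unit edge each. Let all five play strategy $2$ until the profile has period two, and then strategy $1$, for the durations in Step 2. From then on at most $10$ players are active, whatever controls are applied. System \eqref{red} applies with $M\le14$. Its state space has dimension at most $2^{14}$, compared with $2^{10^6}$ for the original system.

\subsection{Control from arbitrary profiles}
The first stage of control may cause irreversible changes. One might hope to avoid it and to reduce the system from every profile. The next result shows that Theorem \ref{alg} has no such extension unless $\mathrm P=\mathrm{PSPACE}$.

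\begin{theorem}\label{trans}
Let $C$ be a rational tame game with $\nabla C\ne0$. For some constant $\Delta$, deciding whether $x'\in\mathcal R(x)$ for arbitrary $x$ is PSPACE-complete on controlled WNEGs with degrees at most $\Delta$ and two control players, each joined to one player. If $C$ is anchored, this holds without private payoffs.
\end{theorem}

The proof is in the Appendix. The case $C=I_2$ is weighted majority dynamics.

\begin{rem}
If $\nabla C=0$, then $F$ is constant. So Theorems \ref{wild}, \ref{alg} and \ref{trans} settle, for every rational game, whether profile-to-profile controllability is in P or PSPACE-complete. This applies when private payoffs are allowed and $W$ and $\Delta$ are sufficiently large constants.
\end{rem}

\section{Conclusion}
We have classified the games whose controlled best-response dynamics admit, after a first stage of control, an exact aggregation of size independent of the network. The criterion is a condition on a $(k-1)\times(k-1)$ matrix. Its two parts have analogues elsewhere. Supermodularity for some order of the values governs the tractability of a family of constraint optimization problems \cite{DJKK}, and rank-one payoffs have been used to exclude better-response cycles \cite{Gol}.

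Compared with \cite{WW}, the reduction needs no regularity of the network, and its size is bounded in advance. The two methods complement each other. The method of \cite{WW} applies to all games and to heavy control, while Theorem \ref{tame} is useful when $W$ is small compared with $n$. Theorem \ref{tame} also gives a version of the period-two theorem \cite{GO} with inputs: at a recurrent profile, all but $O(W)$ players have period two under every control.

The results have limitations. The lower bounds are worst-case statements with large constants, and they use private payoffs unless the game is anchored. Some such assumption is needed, since a game with a strictly dominant strategy is trivial without private payoffs. We have not classified the games that are not anchored in the model without private payoffs. Imitation rules are also not covered.

\appendix
\section*{Appendix}
\section{Three defects}
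A \emph{closed walk} is a sequence of pairs $e_0,e_1,\dots,e_L=e_0$. Its \emph{forward product} is $\prod_{r=1}^LJ(e_r,e_{r-1})$, and its \emph{backward product} is $\prod_{r=1}^LJ(e_{r-1},e_r)$.

\begin{lem}\label{cases}
If $C$ is not tame, at least one of the following holds.
\begin{enumerate}
\item[$\mathrm{(I)}$] There are pairs $e,g$ with $J(e,g)J(g,e)<0$.
\item[$\mathrm{(II)}$] Some closed walk has a forward product larger in absolute value than its backward product.
\item[$\mathrm{(III)}$] $J$ is symmetric, and some pair $e$ with $J(e,e)\ne0$ starts a closed walk of even length with negative forward product.
\end{enumerate}
\end{lem}

\begin{proof}
Since $C$ is not tame, $J\ne0$. Assume that (I) and (II) fail.

Suppose that $J$ has rank one. Then $J(e,g)=\alpha_e\beta_g$, where $\alpha_{(p,p')}=\alpha_{p'}-\alpha_p$ and $\beta_{(p,p')}=\beta_{p'}-\beta_p$ for suitable vectors $\alpha,\beta$. As (I) fails, there is a sign $\varepsilon$ with $\varepsilon\alpha_e\beta_e\ge0$ for all $e$. Ordering the strategies by $\alpha_p+\varepsilon\beta_p$ makes both $\alpha$ and $\varepsilon\beta$ nondecreasing. Then $C$ is tame, a contradiction. So $J$ has rank at least two.

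View the pairs, up to reversal, as the edges of the complete graph on $\mathcal D_k$. Call $e$ \emph{live} if both its row $J(e,\cdot)$ and its column $J(\cdot,e)$ are nonzero, and let $\mathcal E$ be the set of live pairs. Having a zero column is an equivalence relation on strategies, with at least two classes. So the pairs with nonzero column form a connected spanning graph. Each of them is live or has a zero row. By additivity, the live rows span all rows. In the same way, the live columns span all columns.

Draw an arc $g\to e$ in $\mathcal E$ when $J(e,g)\ne0$. We claim that this digraph is strongly connected. Otherwise $\mathcal E$ splits into nonempty sets $\mathcal E_1,\mathcal E_2$ with $J=0$ on $\mathcal E_1\times\mathcal E_2$. Let $P_1$ consist of $\mathcal E_1$ and the pairs with zero row. Let $P_2$ consist of $\mathcal E_2$ and the pairs with zero column. Then $J=0$ on $P_1\times P_2$. The two sets cover the complete graph, so one of them is connected and spanning. If it is $P_1$, the columns of $\mathcal E_2$ vanish. If it is $P_2$, the rows of $\mathcal E_1$ vanish. Both are impossible, and the claim follows.

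Since (II) fails, the two products of every closed walk have the same absolute value. Each arc lies on a closed walk of arcs, so its reverse is an arc. As in Kolmogorov's criterion for reversibility \cite{Kel}, multiplying the ratios $|J(g,e)/J(e,g)|$ along walks from a fixed pair gives well-defined numbers $\lambda_e>0$ with $\lambda_e|J(e,g)|=\lambda_g|J(g,e)|$. Since (I) fails,
$$\lambda_eJ(e,g)=\lambda_gJ(g,e),\qquad e,g\in\mathcal E.$$

For any pair $g$, define $\rho_g=(J(g,e))_{e\in\mathcal E}$ and $\kappa_g=(\lambda_eJ(e,g))_{e\in\mathcal E}$. Both are additive in $g$, so they are differences of points $\rho_p$ and $\kappa_p$, $p\in\mathcal D_k$. If $g$ is live, then $\kappa_g=\lambda_g\rho_g$. Otherwise one of the two vectors is zero.

The rank is at least two, so three of the points $\rho_p$ form a nondegenerate triangle. On each side $g$ of such a triangle, $\kappa_g$ is a multiple of $\rho_g$. Additivity forces the three multipliers to be the same number $\zeta$. Any further point forms a nondegenerate triangle with two of these three, and that triangle has the same multiplier. Hence $\kappa_g=\zeta\rho_g$ for all $g$. It follows that $\lambda_g=\zeta>0$ on $\mathcal E$, and that a pair which is not live has zero row and zero column. Thus $J$ is symmetric.

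A nonzero symmetric $J$ has $J(e,e)\ne0$ for some $e$, because
$$2J((p,q),(p,r))=J((p,q),(p,q))+J((p,r),(p,r))-J((q,r),(q,r)).$$
Let $\varepsilon$ be the sign of $J(e,e)$, and suppose that (III) fails. An odd closed walk at $e$ can be extended by the step $e\to e$. So every closed walk at $e$ has a nonnegative product with respect to $\varepsilon J$. We can therefore orient each live pair so that the walks of arcs from $e$ to it have positive product with respect to $\varepsilon J$. Then $\varepsilon J\ge0$ on the oriented live pairs.

By additivity there is a function $\chi$ with $\chi(p')-\chi(p)=\sum_{g\in\mathcal E}\varepsilon J((p,p'),g)$. It strictly increases along every oriented live pair. Ordering the strategies by $\chi$ gives $\varepsilon\nabla C\ge0$. So $C$ is tame, a contradiction.
\end{proof}

\section{Embedding a computation}
A Boolean map $f:\{0,1\}^\nu\to\{0,1\}^\nu$ has \emph{degree at most $D$} if each component reads between $1$ and $D$ bits, and each bit is read by at most $D$ components. A \emph{Gray orbit} is a periodic orbit $S_0,S_1,\dots$ of least period greater than two, in which consecutive states differ in exactly one bit.

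\begin{lem}\label{gray}
There is a constant $D$ such that, for infinitely many $\nu$, some map of degree at most $D$ has a Gray orbit of period $2^{\Omega(\nu)}$. Moreover, given a map of degree at most $D$, a state $S_0$ on a Gray orbit and a state $S$, it is PSPACE-hard to decide whether $S$ lies on that orbit.
\end{lem}

\begin{proof}
Take a fixed deterministic Turing machine with one bounded tape, which has a read-only track and a binary work track. We may assume that each step either writes a bit determined by the state, or reads and possibly moves. Insert two idle steps after each step. The states can then be colored modulo three so that each step raises the color by one.

For each tape position $z$, use one bit for the work track and one token bit $(z,q)$ for each state $q$. Build the read-only track into the rules. Suppose that $(z,q)$ is the only token. If $q$ must change the work bit at $z$, flip that bit. Otherwise create the token of the next configuration. When two tokens are present, delete the older one, which the colors identify. The two tokens are at equal or adjacent positions, so each rule reads only positions within distance two. The degree is bounded, and exactly one bit changes at each step.

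For the first claim, use a cyclic binary counter. For the second, use a linear-space machine for a PSPACE-complete language. After deciding, let it erase its work track, return its head, pass through a special state if it has accepted, and restart. Let $S$ encode the configuration in the special state.
\end{proof}

\begin{prp}\label{embed}
Let $C$ be a game that is not tame, and fix $D$. There is a constant $\Delta$ with the following property. For every $f:\{0,1\}^\nu\to\{0,1\}^\nu$ of degree at most $D$, there are a controlled WNEG with game $C$ and an injective map $S\mapsto X(S)$ from states to profiles such that
\begin{enumerate}
\item[$\mathrm{i)}$] there are $O(\nu)$ players, the degrees are at most $\Delta$, and there is one control player, joined to one player;
\item[$\mathrm{ii)}$] if $S_0$ lies on a Gray orbit, then $X(S_0)$ is recurrent, and $X(S)\in\mathcal R(X(S_0))$ exactly when $S$ lies on that orbit.
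\end{enumerate}
For rational $C$, the WNEG and $X$ are computable in polynomial time.
\end{prp}

All players in the constructions are \emph{binary}. A binary player of \emph{type} $e=(p,p')$ has private payoffs that exclude all strategies except $p$ and $p'$. Its bit $s$ is $0$ at $p$ and $1$ at $p'$. By \eqref{pay}, a binary player without a control edge follows the rule
\begin{equation}\label{thr}
s_i(t+1)=1\iff\sum_ja_{ij}J(e_i,e_j)s_j(t)>\theta_i,
\end{equation}
where $\theta_i$ can be chosen freely through $h_i$. We call the sum the \emph{field} of $i$, and $a_{ij}J(e_i,e_j)$ the \emph{coupling} of $j$ into $i$. Suppose that one coupling into $i$ exceeds, in absolute value, the sum of the absolute values of the others. Then a suitable threshold makes $i$ copy or negate that neighbor, according to the sign. Decreasing weights are a standard way to direct signals in symmetric networks \cite{Orp}.

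Each construction below is assembled from finitely many local parts, so it is computable in polynomial time.

\subsection{Proof of Proposition \ref{embed} in cases (I) and (II)}
Form a directed network of AND and OR gates in dual-rail form. For each $j$ there are two OR gates, which hold bit $j$ and its negation. For each assignment to the bits read by $f_j$, an AND gate detects that assignment. It feeds the first OR gate of $j$ if $f_j$ is $1$ there, and the second otherwise. An OR gate without inputs is $0$. Subdivide every arc into $L$ arcs by inserting copying nodes. In-degrees and out-degrees are at most a constant $D'$.

Let $\tilde X(S)$ be the state in which the OR gates hold $S$, and all other nodes hold the values obtained by propagating $S$ forward. From $\tilde X(S)$, the OR gates hold $f(S)$ at times $1,\dots,2L$, and the state at time $2L$ is $\tilde X(f(S))$. We realize this network without using the control, which is attached to an extra player with a dominant strategy.

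\emph{Case (II).} Repeat the given walk a large even number of times, and let $L$ be the resulting length. The forward product is then positive and more than $D'$ times the absolute backward product. Reverse inner pairs so that every $J_r^+=J(e_r,e_{r-1})$ is positive, and put $J_r^-=|J(e_{r-1},e_r)|$.

Give all gates type $e_0$. Give the inner nodes of each subdivided arc the types $e_1,\dots,e_{L-1}$, and give its edges positive weights $a_1,\dots,a_L$ with
$$a_rJ_r^+>a_{r+1}J_{r+1}^-\quad(1\le r<L),\qquad a_LJ_L^+>D'a_1J_1^-.$$
These inequalities are solvable because $\prod_rJ_r^+>D'\prod_rJ_r^-$. They are strict and homogeneous, so they have an integer solution.

Each inner node copies its predecessor. At a gate, each input has coupling $a_LJ_L^+$. The successors together vary the field over an interval of smaller length. So a suitable threshold computes AND or OR of the inputs. Take $X(S)=\tilde X(S)$.

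\emph{Case (I).} We use local clocks, as in \cite{RT}, but here the game generates them. Reverse $g$ if necessary so that $J(g,e)>0>J(e,g)$. Take $L=4$. Give each node $v$ a layer $\lambda(v)$ modulo $4$, which is $0$ at the gates and rises by one along each arc. Give layers $0,1,2,3$ the types $e,g,\bar e,\bar g$, and give all arcs weight $1$. Couplings into the next layer are positive, and couplings into the previous layer are negative.

For each $v$, add a player $o_v$ with the type of layer $\lambda(v)-1$ and a player $o_v'$ with the type of layer $\lambda(v)$. Join $o_v$ to $v$ by a heavy edge, and to $o_v'$ by a much heavier one. Then $o_v'$ copies $o_v$, and $o_v$ negates $o_v'$. So $o_v$ repeats the pattern $1,1,0,0$. Start it so that it is $1$ exactly when $t+1-\lambda(v)\equiv0,1\pmod4$.

Choose the threshold of $v$ so that $v$ becomes $0$ when $o_v$ is $0$, and computes its gate when $o_v$ is $1$ and its successors are $0$. We claim that $v$ has its value in the directed network when $t-\lambda(v)\equiv0,1$, and is $0$ otherwise. Define $X(S)$ by this rule at $t=0$. If $o_v$ is $1$ at time $t$, the predecessors of $v$ have their true values at time $t$, and its successors are $0$. So the claim follows by induction.

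In both cases $X(S)$ evolves to $X(f(S))$ in $2L$ steps. Thus $X(S_0)$ is periodic, and hence recurrent. If its trajectory visits $X(S)$, the OR gates of the directed network hold $S$ at that time. In case (I), this is because the clocks force $t\equiv0\pmod 4$. So $S$ is on the orbit. \qed

\subsection{Proof of Proposition \ref{embed} in case (III)}
Let $e=e_0,\dots,e_L=e$ be the given walk, with $L$ even, and scale $C$ so that $|J(e,e)|=1$. Put $e'=e$ if $J(e,e)=1$, and $e'=\bar e$ otherwise. The network will be bipartite, with an even side and an odd side. A player is \emph{standard} if it is even of type $e$, or odd of type $e'$. The coupling between standard players equals the edge weight. All players are standard unless stated otherwise.

On a bipartite network, the dynamics split into two independent \emph{threads}; see \cite{ADO}. One consists of the even players at even times and the odd players at odd times, and the other consists of the rest. They obey the same rules, so we describe the first. \emph{Round} $\tau$ consists of times $2\tau-1$ and $2\tau$.

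Let $\mu$ be a large constant, and put
$$Q=2^\mu,\qquad w=2\mu+2,\qquad\ell=w+1.$$
We require $\ell\ge D$ and $Q>w$, and one more condition in (d) below.

\emph{Step 1: cells.} A \emph{cell} has an output, $Q$ storage bits and a rule. A \emph{source} is the output of a cell or a tap of the register in (e). The rule reads boundedly many sources. For each assignment to them, it either does nothing or writes a specified value into one specified storage bit. Every source will be read by at most $\ell$ cells. The realization has five parts.

(a) \emph{Wires.} Each source is an even player from which two paths of $L+1$ edges start. The first path consists of standard players. In the second, the first $L$ players after the source have types $e_1,\dots,e_L$. The end of each path is a standard odd player, called a \emph{literal}.

The last edge of each path has weight $6\ell+1$. Choose the earlier weights backwards, so that each inner player copies or negates its predecessor. They can all be taken $O(\ell)$, with a constant that depends only on $C$. The walk has negative product, so one path delivers the bit of the source and the other delivers its negation.

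Since $J$ is symmetric, the first player of each path feeds the earlier bit of the source back with a positive sign. So, up to a constant, the two paths add $Hy(t-2)$ to the field that determines the source bit $y(t)$. Here $0<H=O(\ell)$.

(b) \emph{Decoders.} A cell has one even player for each assignment on which its rule writes. If the written value is $1$, this decoder is the AND of the literals that are true under the assignment. If the value is $0$, it is the OR of the literals that are false under the assignment. It is joined to these literals with weight $3$, and to the storage bit concerned with weight $2$. Since $3>2$, a suitable threshold computes the gate whatever the storage bit is.

Call an AND decoder \emph{excited} when it is $1$, and an OR decoder excited when it is $0$. If the two literals of every source are complementary, then at the next time at most one decoder of each cell is excited. The decoders then shift the field of a literal by at most $3\ell$ from its value with no excited decoder. The last edge of the wire has weight $6\ell+1$, so a suitable threshold makes the literal copy its predecessor. By induction, the literals stay complementary and correct at all times. The point is that this load does not grow with the number of decoders.

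(c) \emph{Storage bits.} A storage bit is an odd player. It is joined with weight $2$ to a partner that copies it, and with weight $1$ to the output $y$. Up to a constant, its field is $2\xi+2s'+y$, where $s'$ is the bit of the partner. Here $\xi$ is $1$ or $-1$ if one of its AND or OR decoders is excited, respectively, and $\xi=0$ otherwise. With threshold $3/2$, the bit takes the written value if $\xi\ne0$. Otherwise it keeps its value from the previous round.

(d) \emph{Outputs.} Since $H=O(\mu)$, we may take $\mu$ so large that $Q>H+1$. Choose $\theta\in(Q-1,Q)$ with $\theta-H\notin\mathbb Z$. Let $\Sigma(t)$ be the number of storage bits of the cell that equal $1$. Choose the threshold of the output so that
$$y(t)=1\iff\Sigma(t-1)+Hy(t-2)>\theta.$$

(e) \emph{Register.} The register is a path of $4w-1$ players that starts at an even \emph{root}. Its $2w$ even players are the \emph{taps}. Its weights decrease fast enough that each player after the root copies its predecessor. The control player is joined to the root by a still heavier edge.

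For $e=(p,p')$, the numbers $c_{p'q}-c_{pq}$, $q\in\mathcal D_k$, are not all equal. So the threshold of the root can be chosen to make its next bit a nonconstant function of $u(t)$ alone. Each thread thus receives one freely chosen input bit per round, and the taps show its last $2w$ input bits.

All degrees are bounded in terms of $C$ and $D$. With $d=(L+4)/2$, the cells have two properties.
\begin{enumerate}
\item[(P1)] The storage bits in round $\tau$ are those of round $\tau-1$, modified as the rule prescribes for the source values in round $\tau-d$.
\item[(P2)] The output is $v$ whenever all storage bits are $v$. It changes to $v$ only in a round in which some storage bit changes to $v$.
\end{enumerate}
Property (P1) follows from (a)--(c). The first part of (P2) follows from $H<\theta<Q$. For the second part, note that output $0$ implies $\Sigma<\theta$, and output $1$ implies $\Sigma>\theta-H$. So a change to $1$ requires $\Sigma$ to increase, and a change to $0$ requires it to decrease.

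\emph{Step 2: the network.} There are \emph{work cells} $1,\dots,\nu$, whose outputs form a vector $Y$. There are also \emph{stages} $1,\dots,\nu$, each with $w$ cells. The outputs of a stage are read as an enable bit followed by a command $(v,j,r)$. Here $v$ is a bit, and $j,r\in[0:Q-1]$. The stage \emph{issues} the command while the enable bit is $1$.

Stage $0$ is the register. It issues a command when its two oldest taps are $1$. The $w-1$ bits of that command are read from taps $4,6,\dots,2w$, counted from the oldest.

When stage $\sigma$ issues $(v,j,r)$, the rules of the cells act as follows.
\begin{itemize}
\item If $1\le j\le w$ and $\sigma<\nu$, cell $j$ of stage $\sigma+1$ writes $v$ into its storage bit $r$.
\item If $j=0$ and $\sigma\ge1$, work cell $\sigma$ writes $f_\sigma(Y)$ into its storage bit $r$.
\end{itemize}
There are no other writes. Each source is read by at most $\ell$ cells, and there are $O(\nu)$ players.

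In the profile $X(S)$, the register and all storage bits and outputs of the stages are $0$. The storage bits and the output of work cell $j$ equal bit $j$ of $S$. Wires, decoders and partners hold the corresponding values. This profile is fixed under input $0$, so we may regard it as having held at all negative times. We start from $X(S_0)$.

\emph{Step 3: no control leaves the orbit.} We show by induction that $Y(\tau)=S_{r(\tau)}$ for a nondecreasing function $r$ with $r(\tau)\le r(\tau-d)+1$. Put $r_0=r(\tau-1)$. The induction hypothesis gives
$$r_0-1\le r(\tau-1-d)\le r(\tau-d)\le r_0.$$
By (P1) and (P2), a work output that changes in round $\tau$ takes its value from $f(Y(\tau-d))=S_{r(\tau-d)+1}$. If $r(\tau-d)=r_0-1$, this state is $Y(\tau-1)$, and nothing changes. If $r(\tau-d)=r_0$, this state is $S_{r_0+1}$, which differs from $Y(\tau-1)$ in one bit. Then $Y(\tau)$ is $S_{r_0}$ or $S_{r_0+1}$. In both cases the claim holds for $\tau$. Hence $X(S)$ is reachable only if $S$ is on the orbit.

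\emph{Step 4: any command can be issued.} A stage is \emph{at rest} if its storage bits and outputs, or its taps for stage $0$, have been $0$ for $2d$ rounds. If stages $0,\dots,\sigma$ are at rest, they remain so under input $0$. We prove two statements by induction on $\sigma$.
\begin{enumerate}
\item[(A$_\sigma$)] From any reachable state, some input brings stages $0,\dots,\sigma$ to rest.
\item[(B$_\sigma$)] Suppose that stages $0,\dots,\sigma$ are at rest, and fix a command. Some input makes stage $\sigma$ issue this command and no other, and then returns these stages to rest. Meanwhile no earlier stage writes into a work cell.
\end{enumerate}
For (A$_0$), input zeros. For (B$_0$), with command bits $z_1,\dots,z_{w-1}$, input
$$1,1,0,z_1,0,z_2,\dots,0,z_{w-1}$$
followed by zeros. Two consecutive ones occur only at the start, so only the desired command is issued.

Let $\sigma\ge1$. By (B$_{\sigma-1}$), (P1) and (P2), we can set all storage bits and the output of any one cell of stage $\sigma$ to a chosen value. The other cells of that stage are not affected. For (A$_\sigma$), apply (A$_{\sigma-1}$), set every cell of stage $\sigma$ to $0$, and wait. For (B$_\sigma$), first set the command cells to the desired bits. Then set the enable cell to $1$ and back to $0$. Finally set the command cells to $0$ and wait.

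\emph{Step 5: recurrence.} From any reachable state, bring all stages to rest. By Step 3, $Y=S_r$ for some $r$. Let $j$ be the bit in which $S_r$ and $S_{r+1}$ differ. Use (B$_j$) to write into each storage bit of work cell $j$ in turn.

No other work cell is affected, so $Y$ stays in $\{S_r,S_{r+1}\}$. The period exceeds two, so $S_{r+1}$ and $S_{r+2}$ agree in bit $j$. Thus $f_j(S_r)=f_j(S_{r+1})$, and all these writes store bit $j$ of $S_{r+1}$. At the end, $Y=S_{r+1}$, all stages are at rest, and the storage bits of work cell $j$ equal its output.

Repeat this for one full period. A work cell whose bit is constant on the orbit has only ever received that constant. So now the storage bits of every work cell equal its output. Continuing, we can bring the thread to its state in $X(S)$ for any $S$ on the orbit, and keep it there with input $0$. The two threads have independent inputs, so we can do this in both. Hence every such $X(S)$, including $X(S_0)$, is reachable from every profile in $\mathcal R(X(S_0))$. \qed

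\section{Proofs of Theorems \ref{wild} and \ref{trans}}
\begin{lem}\label{anchor}
Let $C$ be anchored and let $\Delta$ be fixed. In a controlled WNEG with degrees at most $\Delta$, the private payoffs can be removed by scaling the weights and adding $O(n)$ players. From suitable initial strategies, the added players never move and the original players follow the same rule as before. The degrees remain bounded.
\end{lem}

\begin{proof}
With bounded degrees there are finitely many possible best response rules. So we may take the $h_i$ from a finite set, such that each best response wins by at least a fixed positive margin.

Let $y>0$ be the completely mixed equilibrium, so that $Cy\in\mathbb R\mathbf 1$. By its uniqueness, no nonzero $z$ with $\sum_qz_q=0$ has $Cz\in\mathbb R\mathbf 1$. Comparing dimensions, every vector equals some $Cz$ modulo $\mathbf 1$. Adding a multiple of $y$ makes $z$ nonnegative.

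Multiply all weights by a large integer $K$. By rounding, $Kh_i$ equals $\sum_qn_{iq}\mathrm{Col}_q(C)$ modulo $\mathbf 1$, with integers $n_{iq}\ge0$, up to an error bounded independently of $K$. For a large constant $K$, this error changes no best response.

For each $i$ and $q$, add two players who play a strict equilibrium $(q,q')$. Join the first of them to $i$ with weight $n_{iq}$. Join the two by an edge so heavy that neither ever moves. These players replace $h_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wild}]
Statement i) and the hardness in ii) follow from Lemma \ref{gray} and Proposition \ref{embed}. Reachability is in PSPACE by Savitch's theorem, since a control sequence can be guessed one step at a time. The last assertion follows from Lemma \ref{anchor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trans}]
Apply the construction of case (III) to the game $I_3$. It gives a bipartite threshold network of the form \eqref{thr}, with bounded symmetric integer couplings $w_{ij}$ of both signs and a freely driven root. Reachability in such networks is PSPACE-hard. We remove the negative couplings by a dual-rail encoding guarded by an alarm; a related device is used in \cite{CLPT}.

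In the tame game $C$, the pair $e=(1,k)$ has $J(e,e)\ne0$. With standard players, $C$ therefore realizes every bipartite threshold network with nonnegative symmetric integer couplings.

Replace each node $i$ by two players $i^+,i^-$. If $w_{ij}>0$, join $i^+$ to $j^+$ and $i^-$ to $j^-$. If $w_{ij}<0$, join $i^+$ to $j^-$ and $i^-$ to $j^+$. Use weight $|w_{ij}|$ in both cases. Suppose that $j^+$ and $j^-$ hold $s_j$ and $1-s_j$ for all $j$. Then the fields of $i^+$ and $i^-$ are $\sum_jw_{ij}s_j$ and $-\sum_jw_{ij}s_j$, up to constants. So the thresholds can be chosen to make $i^+$ and $i^-$ take the next bit of $i$ and its negation.

Drive the two copies of the root by two control players through heavy edges. As long as these copies are complementary, the doubled network simulates the original one exactly.

Add two alarm players. Each is joined with weight $1$ to both copies of the root, and with weight $3$ to a partner that copies it. The first alarm and its partner start at $0$, and this alarm has threshold $3/2$. The second alarm and its partner start at $1$, and this alarm has threshold $7/2$. While the roots are complementary, these four players do not move. If both roots are ever $1$, then at every later time the first alarm or its partner is $1$. If both roots are ever $0$, then at every later time the second alarm or its partner is $0$.

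Take the doubled initial and target profiles, with the alarms and partners at their initial values in both. A trajectory between them has complementary roots throughout. So it exists if and only if the original target is reachable. Membership in PSPACE is as before, and Lemma \ref{anchor} gives the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{NM} M. A. Nowak and R. M. May, Evolutionary games and spatial chaos, \emph{Nature}, 359: 826--829, 1992.
\bibitem{Cheng} D. Cheng, F. He, H. Qi, and T. Xu, Modeling, analysis and control of networked evolutionary games, \emph{IEEE Trans. Automatic Control}, 60(9): 2402--2415, 2015.
\bibitem{LZC} R. Li, Q. Zhang, and T. Chu, On quotients of Boolean control networks, arXiv:2007.05200.
\bibitem{BBE} G. Argyris, A. Lluch Lafuente, M. Tribastone, M. Tschaikowski, and A. Vandin, Reducing Boolean networks with backward Boolean equivalence, arXiv:2106.15476.
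\bibitem{WW} Z. Wang and B. Wu, Aggregation of evolutionary game dynamics on large-scale weighted networks, arXiv:2607.18776.
\bibitem{GO} E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, \emph{Discrete Mathematics}, 30: 187--189, 1980.
\bibitem{PS} S. Poljak and M. S\r{u}ra, On periodical behaviour in societies with symmetric influences, \emph{Combinatorica}, 3: 119--121, 1983.
\bibitem{GFP} E. Goles-Chacc, F. Fogelman-Souli\'e, and D. Pellegrin, Decreasing energy functions as a tool for studying threshold networks, \emph{Discrete Applied Mathematics}, 12: 261--277, 1985.
\bibitem{ADO} E. M. Adam, M. A. Dahleh, and A. Ozdaglar, On threshold models over finite networks, arXiv:1211.0654.
\bibitem{CDF} G. Como, S. Durand, and F. Fagnani, Optimal targeting in super-modular games, arXiv:2009.09946.
\bibitem{ACFV} L. Arditti, G. Como, F. Fagnani, and M. Vanelli, Robust coordination of linear threshold dynamics on directed weighted networks, arXiv:2109.12685.
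\bibitem{Ak} T. Akutsu, M. Hayashida, W.-K. Ching, and M. K. Ng, Control of Boolean networks: Hardness results and algorithms for tree structured networks, \emph{J. Theoretical Biology}, 244: 670--679, 2007.
\bibitem{CLPT} D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, Convergence of opinion diffusion is PSPACE-complete, arXiv:1912.09864.
\bibitem{GMST} E. Goles, P. Montealegre, V. Salo, and I. T\"orm\"a, PSPACE-completeness of majority automata networks, \emph{Theoretical Computer Science}, 609: 118--128, 2016.
\bibitem{RT} M. R\'ios Wilson and G. Theyssier, On symmetry versus asynchronism: at the edge of universality in automata networks, arXiv:2105.08356.
\bibitem{Mid} A. A. Middleton, Asymptotic uniqueness of the sliding state for charge-density waves, \emph{Physical Review Letters}, 68: 670--673, 1992.
\bibitem{Set} J. P. Sethna, K. Dahmen, S. Kartha, J. A. Krumhansl, B. W. Roberts, and J. D. Shore, Hysteresis and hierarchies: Dynamics of disorder-driven first-order phase transformations, \emph{Physical Review Letters}, 70: 3347--3350, 1993.
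\bibitem{DHZ} P. Dubey, O. Haimanko, and A. Zapechelnyuk, Strategic complements and substitutes, and potential games, \emph{Games and Economic Behavior}, 54: 77--94, 2006.
\bibitem{DJKK} V. Deineko, P. Jonsson, M. Klasson, and A. Krokhin, The approximability of MAX CSP with fixed-value constraints, \emph{J. ACM}, 55(4), 2008.
\bibitem{Gol} D. Golden, Low-rank payoffs and limit uniqueness in global games, arXiv:2607.23360.
\bibitem{Kel} F. P. Kelly, \emph{Reversibility and Stochastic Networks}, Wiley, 1979.
\bibitem{Orp} P. Orponen, The computational power of discrete Hopfield nets with hidden units, \emph{Neural Computation}, 8: 403--415, 1996.
\end{thebibliography}
\end{document}
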